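\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\blk}{blk}
\DeclareMathOperator{\dist}{dist}
\newcommand{\one}{\boldsymbol{1}_N}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bmu}{\boldsymbol{\mu}}

\begin{document}

\title{A short convergence proof for strategy-updating rules in constrained aggregative games of multi-integrator systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the distributed rule of Cai, Xiao and Wei for seeking the generalized Nash equilibrium of aggregative games played by multi-integrator agents. Convergence is derived from one energy inequality and the gains of three linear systems, without singular perturbation theory or the positive real lemma. The original statement needs correction: its gain condition can hold only if every strategy set is a single point, and even then its conclusion fails on some weight-balanced digraphs. We determine exactly when that statement is true, and we prove convergence under a gain condition that can be met for every strongly monotone Lipschitz pseudo-gradient. Convergence is exponential for polyhedral and smoothly constrained strategy sets. Double integrators are treated first, and the same proof then covers every order. Examples show that the restrictions on the estimator and on the sets cannot be dropped.
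\end{abstract}

\section{Introduction}

Aggregative games describe networks, such as electricity markets, in which each cost depends on the other players through one aggregate quantity. When the players share constraints and have their own dynamics, one looks for distributed feedback that steers them to a generalized Nash equilibrium (GNE).

Bianchi and Grammatico \cite{BG} gave such feedback for multi-integrator agents on undirected graphs. Li and Pavel \cite{LP} analyzed gradient play by passivity, and Meng \textit{et al.} \cite{MLP} used barrier functions to keep multi-integrator agents feasible. Cai, Xiao and Wei \cite{CXW} proposed a different rule, in which each strategy is the projection of the agent's position onto a local constraint set. Their main result, \cite[Theorem 1]{CXW}, asserts global exponential convergence for double integrators on weight-balanced digraphs. Its proof combines a quadratic Lyapunov function with many cross terms, a dynamic consensus theorem and a singular perturbation theorem. The extension to higher order also uses the positive real lemma. We know of no other proof for this rule.

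However, that result cannot be proved exactly as printed. Its hypotheses exclude every game in which some player has a choice, and it is false for some of the remaining games. A useful proof must therefore also repair the statement. The contributions of this paper are the following.

1) We give a short proof of convergence under an explicit condition that holds for all sufficiently large gains (Theorem \ref{t1}). The full closed loop is treated at once, and the argument applies to every order (Theorem \ref{t2}).

2) We settle the printed statement with no added assumption. It is true if and only if the aggregator estimator is stable (Proposition \ref{p1}).

3) We show by examples that this stability is not automatic, and that the exponential rate fails for general closed convex strategy sets.

Our energy function is the one used for first-order agents by Zeng \textit{et al.} \cite{ZYHX}; see also Liu and Wang \cite{LW}. Pairing the output with $x+k\dot x$ and bounding the rest by $L^2$ gains follows the Popov and small-gain methods \cite{DV}. Rates are obtained from an error bound as in \cite{LT}, and from a tail integral as in \cite{Datko}. What is added here is the observation that the rule is a first-order rule plus a remainder whose $L^2$ gain tends to zero as the damping grows.

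Section II states the problem. Sections III and IV treat double-integrator and multi-integrator agents, respectively. Section V contains the examples, and Section VI concludes.

Notations: $\|\cdot\|$ is the Euclidean or spectral norm, and $\|f\|_T^2=\int_0^T\|f(t)\|^2dt$. Stacked vectors and block diagonal matrices are written with $\col$ and $\blk$. $\mathcal D$ is the subspace of stacked vectors whose $N$ blocks sum to zero, and $\Pi$ is the orthogonal projection onto it. $P_\Omega$ is the projection onto a closed convex set $\Omega$. We write $L$ for $L\otimes I$.

\section{Problem formulation}

\subsection{Aggregative games}

Player $i\in\{1,\ldots,N\}$ is an integrator chain of order $r\ge2$ with position $x_i\in\mathbb R^n$ and strategy $y_i=P_{\Omega_i}(x_i)$. Its cost is $J_i(y_i,\sigma(y))$, where $\sigma(y)=\sum_i\varphi_i(y_i)\in\mathbb R^m$. The players share the constraint $Ay=d$, with $A=[A_1,\ldots,A_N]$ and $d=\sum_id_i$. Put $\Omega=\prod_i\Omega_i$, $\bA=\blk\{A_i\}$, $D=\col(d_i)$ and $\varphi(y)=\col(\varphi_i(y_i))$.

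The pseudo-gradient $F(y)$ stacks the gradients of the costs with respect to the players' own strategies. When each player replaces $\sigma(y)$ in its gradient by an estimate $\eta_i$, the stack is denoted by $\nabla J(y,\eta)$. Thus $\nabla J(y,\one\otimes\sigma(y))=F(y)$. The first three assumptions are those of \cite{CXW}.

\begin{assumption}\label{a1}
Each $\Omega_i$ is closed and convex, and $Ay=d$ has a solution in $\Omega$. Each cost is continuously differentiable and convex in the player's own strategy.
\end{assumption}

\begin{assumption}\label{a2}
On $\Omega$, the map $F$ is $\omega$-strongly monotone and $\theta$-Lipschitz, with $\omega,\theta>0$.
\end{assumption}

\begin{assumption}\label{a3}
The players communicate over a strongly connected, weight-balanced digraph with Laplacian $L$.
\end{assumption}

Consequently $L$ has range $\mathcal D$, and $v^TLv\ge\lambda_2\|v\|^2$ on $\mathcal D$, where $\lambda_2>0$ is the second smallest eigenvalue of $(L+L^T)/2$.

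\subsection{GNE and variational inequalities}

As in \cite{CXW}, the GNE $y^*$ means the variational equilibrium. It is the unique feasible point with $F(y^*)^T(y-y^*)\ge0$ for all feasible $y$ \cite[Theorem 2.3.3]{FP}. A \emph{multiplier} is a vector $\mu^*$ such that
\begin{equation}\label{kkt}
y^*=P_\Omega(y^*-F(y^*)-A^T\mu^*),\qquad Ay^*=d.
\end{equation}
Any pair solving \eqref{kkt} solves the variational inequality, so its first component is the GNE.

\begin{assumption}\label{a4}
A multiplier exists. The map $\varphi$ is Lipschitz on $\Omega$. The map $\nabla J$ is continuous, and Lipschitz in $\eta$ uniformly over $y\in\Omega$.
\end{assumption}

\begin{remark}
Conditions of this kind are implicit in \cite{CXW}. The conclusion there refers to $\mu^*$, and the singular perturbation theorem invoked there requires bounded derivatives. A multiplier exists whenever $\Omega$ is a polyhedron or has a feasible point in its relative interior \cite[Theorem 28.2]{Rock}.
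\end{remark}

The next notion is needed only for the rate.

\begin{definition}
$\Omega$ is regular if $\Omega=\{y:g_j(y)\le0\ \forall j\}$ for finitely many convex $C^2$ functions $g_j$, and some $y^\circ\in\Omega$ satisfies the nonaffine inequalities strictly.
\end{definition}

Products of polyhedra and ellipsoids are regular. For $n=1$, every $\Omega$ is a polyhedron.

\section{GNE seeking for double-integrator agents}

With $k=\blk\{k_iI_n\}$ and $y=P_\Omega(x)$, the closed loop is
\begin{subequations}\label{cl}
\begin{align}
\ddot x+k\dot x+x&=y-\nabla J(y,\eta)-\bA^T\bmu,\label{clx}\\
\dot\bmu&=-\alpha L\bmu-z+\bA y-D,\quad \dot z=\alpha L\bmu,\label{clm}\\
\varepsilon\dot\eta&=-\eta-L\eta-\zeta+N\varphi(y),\quad \varepsilon\dot\zeta=\Lambda\eta.\label{cle}
\end{align}
\end{subequations}
Its state is $\xi=\col(x,\dot x,\bmu,z,\eta,\zeta)$, with $z,\zeta\in\mathcal D$. The choice $\Lambda=L^2$ is exactly the rule of \cite{CXW}, whose variable $w$ enters only through $\zeta=Lw$. We also allow $\Lambda=L$, which gives the estimator of \cite{KCM,CC}. The right-hand side is continuous and has linear growth, so solutions exist for all $t\ge0$.

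Define the estimation error $h=\col(\eta,\zeta)-\Phi(y)$, where
\[
\Phi(y)=\col\big(\one\otimes\sigma(y),\,N\varphi(y)-\one\otimes\sigma(y)\big).
\]
The right-hand sides of \eqref{cle} stack to $Wh$, where
\[
W=\begin{bmatrix}-I-L&-I\\ \Lambda&0\end{bmatrix}\quad\text{acts on }\mathbb R^{Nm}\times\mathcal D.
\]

\begin{assumption}\label{a5}
$W$ is Hurwitz.
\end{assumption}

Let $\lambda$ range over the nonzero eigenvalues of $L$. For $\Lambda=L^2$, the eigenvalues of $W$ are $-1$ and the roots of
\begin{equation}\label{char}
s^2+(1+\lambda)s+\lambda^2.
\end{equation}
Thus Assumption \ref{a5} holds on all connected undirected graphs, but not on all digraphs (Section V-A). For $\Lambda=L$ the eigenvalues are $-1$ and $-\lambda$, so it follows from Assumption \ref{a3}.

\begin{lemma}\label{l1}
Under Assumptions \ref{a1}--\ref{a5}, the set $E$ of equilibria of \eqref{cl} consists of one point for each multiplier $\mu^*$, given by $x=y^*-F(y^*)-A^T\mu^*$, $\dot x=0$, $\bmu=\one\otimes\mu^*$, $z=\bA y^*-D$ and $h=0$. At each of these points $y=y^*$.
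\end{lemma}

\textbf{Proof}: At an equilibrium $Wh=0$ and $L\bmu=0$. Hence $h=0$, $\nabla J(y,\eta)=F(y)$, and $\bmu=\one\otimes\mu$ for some $\mu$. Summing the blocks of \eqref{clm} gives $Ay=d$, and \eqref{clx} gives $x=y-F(y)-A^T\mu$. So $(y,\mu)$ solves \eqref{kkt}. The converse is a substitution. $\hfill\blacksquare$

\begin{theorem}\label{t1}
Let Assumptions \ref{a1}--\ref{a5} hold, and let $k_i\ge\kappa\ge\sqrt2$ for all $i$, where
\begin{equation}\label{gain}
\begin{aligned}
\omega&>\frac{(\theta+2)\|\bA\|^2+\sqrt2}{\kappa}+\frac{(\theta+1)(\theta+2)}{\kappa^2},\\
\alpha\lambda_2&>\kappa\|\bA\|^2+1.
\end{aligned}
\end{equation}
Then there is $\varepsilon^*>0$ such that the following hold for every $\varepsilon\in(0,\varepsilon^*)$ and every solution of \eqref{cl}.

(i) The solution converges to a point of $E$. Thus $y\to y^*$, $\eta-\one\otimes\sigma(y)\to0$, and all $\mu_i$ tend to a common multiplier.

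(ii) If $\Omega$ is regular, all these errors are $O(e^{-\gamma t})$ for some $\gamma>0$. If moreover $\Omega$ is a polyhedron or the multiplier is unique, one rate $\gamma$ serves for all initial states.
\end{theorem}

Condition \eqref{gain} is met by taking first $\kappa$ and then $\alpha$ large. It places no bound on the ratios $k_i/k_j$ and no rank condition on $A$.

\textbf{Proof}: Fix $\xi^*\in E$ with multiplier $\mu^*$, and let tildes denote deviations from it. In particular $\tilde F=F(y)-F(y^*)$. Put $\Delta=\|\xi(0)-\xi^*\|$, $a=\|\bA\|^2$, $X=\|\dot x\|_T$ and $Y=\|\tilde y\|_T$. The letter $c$ denotes constants independent of $T$, $\xi^*$ and the solution. We write $U\lesssim U'$ for $U\le U'+c\Delta$.

The mean multiplier error $\nu=\frac1N\sum_i\mu_i-\mu^*$ satisfies
\begin{equation}\label{nu}
N\dot\nu=A\tilde y,\qquad \|A^T\dot\nu\|\le a\|\tilde y\|,
\end{equation}
because $\|A\|^2\le Na$. Equation \eqref{clx} becomes
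\begin{equation}\label{first}
k\dot x+\tilde x=u+e,\qquad e=\delta-\ddot x,
\end{equation}
where
\[
u=\tilde y-\tilde F-A^T\nu,\quad \delta=F(y)-\nabla J(y,\eta)-\bA^T\Pi\bmu.
\]

1) Gain analysis: We show that the remainder $e$ is small. Suppose that a stable linear system has a transfer matrix of norm at most $g$ on the imaginary axis. By Parseval's identity and causality, $\|\text{output}\|_T$ is at most $g\|\text{input}\|_T$ plus a constant times the norm of the initial state. We apply this to the three lines of \eqref{cl}, using $\|\dot y\|\le\|\dot x\|$ almost everywhere.

The estimation error obeys $\dot h=\varepsilon^{-1}Wh-\frac{d}{dt}\Phi(y)$. Its transfer matrix is $\varepsilon(\varepsilon sI-W)^{-1}$, and $\Phi$ is Lipschitz. Hence
\begin{equation}\label{h}
\|h\|_T\lesssim c_0\varepsilon X,
\end{equation}
with $c_0$ independent of $\varepsilon$.

The pair $(\Pi\bmu,\tilde z)$ obeys a linear system on $\mathcal D\times\mathcal D$ with characteristic polynomial $\det(s^2I+\alpha(s+1)L)|_{\mathcal D}$. Its transfer matrix from $\Pi\bA\tilde y$ to $\Pi\bmu$ is
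\[
\frac{s}{s+1}\Big(\frac{s^2}{s+1}I+\alpha L\Big)^{-1}.
\]
For $\operatorname{Re}s\ge0$, the number $\frac{s^2}{s+1}=s-1+\frac1{s+1}$ has real part above $-1$. So the matrix in parentheses has Hermitian part at least $(\alpha\lambda_2-1)I$. The system is therefore Hurwitz, with gain at most $1/(\alpha\lambda_2-1)$. By \eqref{gain}, \eqref{h} and Assumption \ref{a4},
\begin{equation}\label{delta}
\|\delta\|_T\lesssim Y/\kappa+c_1\varepsilon X,
\end{equation}
with $c_1$ independent of $\varepsilon$.

Finally, $\tilde x_i$ is the response of $1/p_i$ to $u_i+\delta_i$, where $p_i(s)=s^2+k_is+1$. Integration by parts moves a factor $s$ from a filter to its input. Thus, up to exponentially decaying terms of size $c\Delta$,
\begin{align}
\dot x_i&=\frac{s}{p_i}\,(\tilde y_i-\tilde F_i+\delta_i)-\frac1{p_i}\,A_i^T\dot\nu,\label{fx}\\
e_i&=\frac{1+k_is}{p_i}\,\delta_i-\frac{s}{p_i}\,\dot u_i.\label{fe}
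\end{align}
For imaginary $s$, since $k_i^2\ge2$,
\[
|p_i(s)|^2=(1-|s|^2)^2+k_i^2|s|^2\ge\max\{1,k_i^2|s|^2\}.
\]
So the four filters in \eqref{fx} and \eqref{fe} have gains at most $1/\kappa$, $1$, $\sqrt2$ and $1/\kappa$, in that order. With \eqref{nu}, this gives
\begin{align*}
X&\lesssim\big((\theta+1)Y+\|\delta\|_T\big)/\kappa+aY,\\
\|e\|_T&\lesssim\sqrt2\,\|\delta\|_T+\big((\theta+1)X+aY\big)/\kappa.
\end{align*}
Insert \eqref{delta} and use $\kappa\ge1$. For $c_1\varepsilon<1$ we obtain
\begin{equation}\label{small}
X\lesssim\frac{a+(\theta+2)/\kappa}{1-c_1\varepsilon}\,Y,\qquad \|e\|_T\lesssim\beta(\varepsilon)Y,
\end{equation}
where
\[
\beta(\varepsilon)=\frac{\sqrt2+a}{\kappa}+\Big(\frac{\theta+1}{\kappa}+\sqrt2c_1\varepsilon\Big)\frac{a+(\theta+2)/\kappa}{1-c_1\varepsilon}.
\]
The first line of \eqref{gain} says that $\beta(0)<\omega$. Choose $\varepsilon^*$ so that $c_1\varepsilon<1$ and $\beta(\varepsilon)<\omega$ on $(0,\varepsilon^*)$.

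2) Energy analysis: Let
\[
V=\sum_{i=1}^N\frac{k_i}{2}\big(\|x_i-y_i^*\|^2-\|x_i-y_i\|^2\big)+\frac N2\|\nu\|^2.
\]
The $i$th summand is nonnegative, since $y_i$ is the point of $\Omega_i$ nearest to $x_i$. It vanishes at $x_i^*$ and has gradient $k_i\tilde y_i$, since $\frac12\dist(x_i,\Omega_i)^2$ has gradient $x_i-y_i$. In particular $V(0)\le c\Delta^2$. By \eqref{nu}, \eqref{first} and the projection inequality $\tilde y^T\tilde x\ge\|\tilde y\|^2$,
\[
\dot V=\tilde y^T(\tilde y-\tilde x-\tilde F+e)\le-\omega\|\tilde y\|^2+\tilde y^Te.
\]
Integrating and using \eqref{small} yields
\[
V(T)+(\omega-\beta(\varepsilon))Y^2\le c\Delta^2+c\Delta Y.
\]
Hence $Y$ and $\|\nu(T)\|$ are at most $c\Delta$ for all $T$. So is $\|h\|_T$, by \eqref{h} and \eqref{small}.

To pass to the whole state, regard $y$, $\nabla J$ and $\varphi$ as inputs in \eqref{cl}. Then
\begin{equation}\label{lin}
\dot\xi=M(\xi-\xi^*)+f,\qquad\|f\|\le c(\|\tilde y\|+\|h\|).
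\end{equation}
The rows of $M$ for $\nu$ vanish. On the other coordinates $M$ is block triangular, and its diagonal blocks are the three Hurwitz systems of part 1). These coordinates are driven by the bounded signal $\nu$ and by $f\in L^2$, so their errors stay below $c\Delta$. Also $Me^{Mt}$ decays exponentially, so variation of constants gives $\|\dot\xi\|_T\le c\Delta$. With $R=\|\tilde y\|+\|h\|+\|\dot\xi\|$, and starting at any time $t$ instead of $0$, we have shown for every $\xi^*\in E$ that
\begin{equation}\label{key}
\sup_{t'\ge t}\|\xi(t')-\xi^*\|^2+\int_t^\infty R^2\le c\|\xi(t)-\xi^*\|^2.
\end{equation}
Thus there are times $t_j\to\infty$ along which $\dot\xi\to0$ and $\xi$ has a limit $\xi^\infty$. By continuity $\xi^\infty\in E$. Taking $\xi^*=\xi^\infty$ and $t=t_j$ in \eqref{key} proves (i).

3) Rate analysis: Let $\Omega$ be regular. Its normal cones are generated by the gradients of the active constraints \cite[Theorems 28.2 and 28.3]{Rock}. So $S=P_\Omega^{-1}(y^*)$ is a polyhedron, and $x-y=\sum_j\pi_j\nabla g_j(y)$ with $\pi_j\ge0$, summed over the constraints active at $y$. For large $t$ these are also active at $y^*$, so $y^*+\sum_j\pi_j\nabla g_j(y^*)\in S$. Convexity gives
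\[
\textstyle\sum_j\pi_j|g_j(y^\circ)|\le(x-y)^T(y-y^\circ),
\]
which bounds $\pi_j$ for each nonaffine $g_j$. The other gradients are constant. Therefore $\dist(x,S)\le c_2\|\tilde y\|$ for large $t$. Here $c_2$ depends on the solution only through $\xi^\infty$, and $c_2=1$ for polyhedra.

If $x\in S$ and $M(\xi-\xi^*)=0$, then $Wh=0$, so $h=0$ and $f=0$. Together with Lemma \ref{l1}, this shows that
\[
E=\{\xi:\ x\in S,\ M(\xi-\xi^*)=0\}.
\]
Hoffman's lemma \cite{Hoffman} states that the distance to the solution set of a consistent finite system of linear equations and inequalities is at most a constant times the residual. With \eqref{lin}, it gives $\dist(\xi,E)\le c(1+c_2)R$ for large $t$. Now take $\xi^*$ in \eqref{key} to be the point of $E$ nearest to $\xi(t)$. Then $Q(t)=\int_t^\infty R^2$ satisfies
\[
Q\le-c(1+c_2)^2\dot Q
\]
for large $t$, and so decays exponentially. By the Cauchy--Schwarz inequality on unit intervals, $\|\xi(t)-\xi^\infty\|\le\sum_{j\ge0}Q(t+j)^{1/2}$. The rate depends on the solution only through $c_2$, and a unique multiplier makes $\xi^\infty$ unique. This proves (ii). $\hfill\blacksquare$

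\begin{remark}
The constant in $O(e^{-\gamma t})$ depends on the initial state. It cannot in general be proportional to the initial error: for compact $\Omega$, \eqref{nu} shows that $\nu$ moves at bounded speed.
\end{remark}

We now return to the printed statement. Write $\underline k=\min_ik_i$ and $\overline k=\max_ik_i$. The hypotheses of \cite[Theorem 1]{CXW} are Assumptions \ref{a1}--\ref{a3}, two restrictions on $\underline k$ and $\overline k$ alone, and
\begin{equation}\label{old}
\|\bA\|^2<\underline k(2\omega-\theta^2)-2\overline k,\qquad\alpha\lambda_2>\underline k\|\bA\|^2+2.
\end{equation}
Its conclusion is that, for $\Lambda=L^2$ and small $\varepsilon$, the errors $y-y^*$ and $\eta-\one\otimes\sigma(y)$ decay exponentially and the $\mu_i$ tend to a common multiplier.

\begin{proposition}\label{p1}
Under Assumptions \ref{a1}--\ref{a3} and \eqref{old}, $\Omega$ is a single point. The conclusion of \cite[Theorem 1]{CXW} then holds for all initial states if and only if $W$ is Hurwitz.
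\end{proposition}

\textbf{Proof}: If $\Omega$ has two points, then $\omega\le\theta$. This gives $2\omega-\theta^2\le1$ and $\|\bA\|^2<\underline k-2\overline k<0$, which is impossible. Hence $y\equiv y^*$, and every vector is a multiplier. By \eqref{nu}, $\nu$ is constant. Since $\alpha\lambda_2>1$, the system for $(\Pi\bmu,\tilde z)$ in part 1) is Hurwitz, so $\Pi\bmu\to0$. Finally, $\varepsilon\dot h=Wh$, and every eigenvector of $W$ has a nonzero first block. So the first block of $h$ tends to zero from all initial states exactly when $W$ is Hurwitz, and it then does so exponentially. $\hfill\blacksquare$

\section{GNE seeking for multi-integrator agents}

For agents of order $r$, the rule of \cite{CXW} keeps \eqref{clm} and \eqref{cle} and replaces \eqref{clx} by
\begin{equation}\label{clr}
p_i(\tfrac{d}{dt})x_i=y_i-\nabla_{y_i}J_i(y_i,\eta_i)-A_i^T\mu_i,
\end{equation}
where $p_i(s)=s^r+k_{i(r-1)}s^{r-1}+\cdots+k_{i1}s+1$. The state now contains the first $r-1$ derivatives of $x$. They vanish at equilibrium, and Lemma \ref{l1} is otherwise unchanged.

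\begin{theorem}\label{t2}
Let Assumptions \ref{a1}--\ref{a5} and \eqref{gain} hold with $\kappa\ge1$. Suppose that each $p_i$ is Hurwitz and can be written as $p_i(s)=1+\tau_is+sq_i(s)$, where $\tau_i\ge\kappa$ and
\begin{equation}\label{poly}
|p_i(s)|\ge\max\{1,\ \tau_i|s|,\ \kappa|q_i(s)|\}
\end{equation}
for all imaginary $s$. Then the conclusions of Theorem \ref{t1} hold for \eqref{clr}, \eqref{clm} and \eqref{cle}. For every $r\ge2$, an admissible choice is
\begin{equation}\label{choice}
p_i(s)=(1+b^{1-r}s)(1+bs)^{r-1},\quad b=\frac1{(r-1)\kappa}.
\end{equation}
\end{theorem}

\textbf{Proof}: Replace $k_i$ by $\tau_i$ in \eqref{first} and in $V$, and define $e_i=\tau_i\dot x_i+\tilde x_i-u_i$. Formula \eqref{fx} is unchanged, and \eqref{fe} becomes
\[
e_i=\frac{1+\tau_is}{p_i}\,\delta_i-\frac{q_i}{p_i}\,\dot u_i.
\]
By \eqref{poly}, the four filters again have gains at most $1/\kappa$, $1$, $\sqrt2$ and $1/\kappa$. The rest of the proof of Theorem \ref{t1} uses only these gains and the stability of $p_i$.

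The polynomial \eqref{choice} is monic and Hurwitz, with $p_i(0)=1$. Take $\tau_i=b^{1-r}\ge\kappa$. For imaginary $s$, the number $v=1/(1+bs)$ satisfies $|v|\le1$ and $|1-v|\le b|s|$. Hence $|p_i|\ge|1+\tau_is|$, and
\[
|sq_i/p_i|=|1-v^{r-1}|\le(r-1)b|s|=|s|/\kappa.
\]
This gives \eqref{poly}, at $s=0$ by continuity. $\hfill\blacksquare$

\begin{remark}
In \cite[Theorem 2]{CXW} one has $n=1$. Then $\Omega$ is a polyhedron, a multiplier exists, and Theorem \ref{t2} gives one exponential rate for all initial states. The gain condition in \cite{CXW} refers to matrices $P_i>0$ with $P_i\bar B=\bar C^T$, where $\bar B=[0,\ldots,0,1]^T$ and $\bar C=[1,0,\ldots,0]$. No such matrix exists, since $\bar B^TP_i\bar B$ would be zero. Conditions \eqref{gain} and \eqref{poly} take its place.
\end{remark}

\section{Examples}

Three examples explain the changes made to the original statements. In all of them $\varphi_i=0$ and $d_i=0$.

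\subsection{An unstable estimator}

The directed cycle with four nodes and unit weights has the Laplacian eigenvalue $\lambda=1+\mathrm i$. Then $s=-\mathrm i$ is a root of \eqref{char}. So for $\Lambda=L^2$ the estimator has undamped oscillations, whatever the costs, the gains and $\varepsilon$. If $\Omega_i=\{0\}$, Assumption \ref{a2} holds for every $\omega$, and all hypotheses of \cite[Theorem 1]{CXW} can be met. That theorem is therefore false as printed. Gharesifard and Cort\'es \cite{GC} found a similar instability for saddle-point dynamics on digraphs.

\subsection{Insufficient damping}

Take identical players with $\Omega_i=\mathbb R$, $J_i=\omega y_i^2/2$, $A_i=\sqrt a$ and $p_i=p$. Motions in which all players agree have characteristic polynomial $s(p(s)-1+\omega)+a$. For $r=2$ it is Hurwitz exactly when $\omega>a/k_i$. So a term of order $\|\bA\|^2/\kappa$ is needed in \eqref{gain}. For $p=(s+1)^3$ and $\omega=1$, it is Hurwitz exactly when $0<a<8/9$. So stability of the $p_i$ alone is not enough in Theorem \ref{t2}.

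\subsection{A strategy set without an exponential rate}

Take identical double integrators on a connected undirected graph, with
\[
\Omega_i=\{(y',y''):y''\ge|y'|^{3/2}\},\qquad A_i=[1,0],
\]
and $J_i=\frac12\|y_i-(\rho_0,-1)\|^2$, where $\rho_0>0$. Slater's condition holds, $y^*=0$, and the unique multiplier is $\rho_0$. Fix any common gains satisfying \eqref{gain} with $\omega=\theta=1$. Then $k_i>2$, so the impulse response $g$ of $1/p_i$ is positive for $t>0$ and has integral $1$. Choose $\gamma>0$ with $\int_0^\infty g(t)e^{\gamma t}dt\le2$, and then $\rho_0<\gamma/4$.

Start from the zero state, so that all players agree. Write $x_i=(x',x'')$ for the two coordinates, and $\rho=\rho_0-\mu_i$. Then
\[
x'=g*\rho,\qquad x''=-g*1,\qquad\dot\rho=-y'.
\]
When $x'\ge0>x''$, the projection satisfies $y'\ge0$ and $x'-y'=\frac32\sqrt{y'}\,(y''-x'')$. Hence $0\le y'\le(x'/x'')^2$.

Suppose that $0\le-\dot\rho\le\gamma\rho$ on $[0,t]$, as is true for $t=0$. Then $\rho>0$ there. For $t>0$, the ratio $x'/|x''|$ is the $g$-weighted mean of $\rho(t-\tau)\le e^{\gamma\tau}\rho(t)$ over $\tau\in[0,t]$. Since $e^{\gamma\tau}$ increases, its weighted mean over $[0,t]$ is at most that over $[0,\infty)$. The ratio is therefore at most $2\rho(t)$, and
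\[
0\le-\dot\rho\le4\rho^2<\gamma\rho.
\]
By continuity these inequalities hold for all time, so $\rho(t)\ge\rho_0/(1+4\rho_0t)$. Theorem \ref{t1}(i) gives $\rho\to0$, whence $\int_t^\infty y'=\rho(t)$. Thus $y$ converges, but not exponentially.

\section{Conclusions}

The rule of \cite{CXW} was analyzed as a first-order projected primal-dual flow with a remainder of small $L^2$ gain. One energy inequality then gives convergence for agents of every order, and Hoffman's lemma gives the exponential rate on regular strategy sets. The original gain conditions had to be replaced, and the original estimator requires a spectral condition that the choice $\Lambda=L$ removes. The best constants in \eqref{gain} and the extension to coupled inequality constraints are left open.

\end{document}
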